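\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\def\R{{\mathbb{R}}}
\def\ep{\varepsilon}
\numberwithin{equation}{section}

\title{\large\bf SHORT PROOFS OF LOCALIZATION AND DILATION \\
FOR HYPERBOLIC MEASURES
\thanks{Key words: $\alpha$-concave measures, localization, minimal support,
dilation of sets, rearrangement}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Short proofs are given for the localization theorem and the dilation inequality
of Bobkov and Melbourne for $\alpha$-concave Radon probability measures on
complete locally convex spaces (with $-\infty<\alpha\le 1$ for dilation).
Localization is obtained for integrable Borel functions by choosing a measure of
minimal support. The one dimensional dilation inequality is proved as well, by
integration over the level sets of the density.
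\end{abstract}


\section{Introduction}

\noindent
This note simplifies the proofs of the two main results of Bobkov and Melbourne
[B-M], their Theorems 1.2 and 1.3. Both originate in the following lemma of
Lov\'asz and Simonovits, which is recalled for orientation and will not be used.

\vskip4mm
{\bf Theorem 1.1} ([L-S]). {\it If two lower semicontinuous integrable functions
on $\R^n$ have positive Lebesgue integrals, then both have positive integrals
along one and the same segment with respect to a weight $l^{n-1}$, where $l$ is
affine and positive inside the segment.}

\vskip4mm
In infinite dimensions the Lebesgue measure is replaced by the hyperbolic
measures of Borell [Bor1]. Let $E$ be a real Hausdorff locally convex space and
let $-\infty\le\alpha\le\infty$. A finite Radon measure $\mu$ on $E$ is
$\alpha$-concave if
\begin{equation}\label{def}
\mu\big((1-t)A+tB\big)\ \ge\
\big[(1-t)\,\mu(A)^\alpha+t\,\mu(B)^\alpha\big]^{1/\alpha},\qquad 0<t<1,
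\end{equation}
for all compact sets $A,B$ of positive measure. For $\alpha=-\infty,\,0,\,\infty$
the right-hand side is the minimum, the weighted geometric mean and the maximum,
respectively. By inner regularity, one gets the same class using Borel sets and
inner measure. Null sets are excluded as usual, which matters only when
$\alpha>0$. Segments are allowed to be single points.

The first result is the localization theorem.

\vskip4mm
{\bf Theorem 1.2.} {\it Suppose that $E$ is complete and that $\mu$ is a finite
$\alpha$-concave measure concentrated on a closed convex set $F\subset E$. Let
$u,v:E\to\R$ be $\mu$-integrable Borel functions with $\int u\,d\mu>0$ and
$\int v\,d\mu>0$. Then some segment $\Delta\subset F$ carries an
$\alpha$-concave probability measure $\nu$ for which the negative parts of $u$
and $v$ are integrable and
\begin{equation}\label{loc}
\int_\Delta u\,d\nu>0,\qquad \int_\Delta v\,d\nu>0.
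\end{equation}}

In [B-M] this is stated for lower semicontinuous $u$ and $v$. As there, the
integrals in \eqref{loc} may be $+\infty$.

For the second result, write $m_\Delta$ for the uniform probability measure on a
segment $\Delta$. For a Borel set $A\subset F$ and $0\le\delta\le1$, put
$$
A_\delta=\big\{x\in A:\ m_\Delta(A)\ge1-\delta\ \text{ whenever }
x\in\Delta\subset F\big\}.
$$

\vskip2mm
{\bf Theorem 1.3} ([B-M]). {\it Suppose that $E$ is complete,
$-\infty<\alpha\le1$, and $\mu$ is an $\alpha$-concave probability measure
concentrated on a closed convex set $F\subset E$. If $A\subset F$ is Borel,
$0\le\delta\le1$, and the outer measure $\mu^*(A_\delta)$ is positive, then
\begin{equation}\label{dil}
\mu(A)\ \ge\ \big[\,\delta\,\mu^*(A_\delta)^\alpha+1-\delta\,\big]^{1/\alpha}.
\end{equation}}

On $\R^n$, this inequality is due to Nazarov, Sodin and Vol'berg [N-S-V] for
$\alpha=0$, and to Bobkov and Nazarov [B-N] and Fradelizi [F] for general
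$\alpha$. Complements of symmetric convex sets had been treated in [L-S] and [G].

In [B-M], Theorem 1.2 comes from a study of extreme points, which relies on the
theorems of Krein--Milman and Milman and on Borell's zero-one law. Theorem 1.3 is
then put in a dual form and reached in four steps, passing through open sets
whose dilations have null boundary, cylinders over unions of polytopes, general
open sets, and compact sets. The case $E=\R$ is quoted from earlier work. That
case is a substantial part of the problem: already for $\alpha=0$, the authors of
[N-S-V] invite their readers to find a nicer proof of it.

We make three changes. First, a measure of minimal support takes the place of an
extreme point, and the only fact about $\alpha$-concave measures assumed in
the proof of Theorem 1.2 is the definition \eqref{def}. Second, $u$ and $v$ are
replaced by upper semicontinuous minorants, which every integrable function has.
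Theorem 1.2 can therefore be applied directly to indicators of compact sets, and
the four steps are no longer needed. Third, the inequality on the line is
obtained by integrating a single estimate over the level intervals of the density
and applying \eqref{def} once, to two intervals. Besides textbook measure theory
and functional analysis, we quote only Borell's description of $\alpha$-concave
measures on $\R$.

Several ingredients are borrowed. Bisection by a rotating hyperplane goes back to
Payne and Weinberger [P-W], Gromov and Milman [G-M], and [L-S]. Making just one
cut, within a compact set of measures defined by an upper semicontinuous
constraint, is the idea of Fradelizi and Gu\'edon [F-G]; it was carried over to
locally convex spaces in [B-M] by means of the Hahn--Banach theorem. A minimal
segment is chosen in the classical proof of Theorem 1.1, though at a later stage,
in order to make the weight affine (see [K-V], Section 3.1). In finite dimensions,
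localization without semicontinuity is available through Klartag's needle
decomposition [K]. On the line, complementary intervals and decreasing
rearrangement are familiar tools for this problem, cf.\ [N-S-V], [B-N]; our
contribution there is the estimate \eqref{level}.

Theorem 1.2 is proved in Section 2. Section 3 deals with dilation on the line, and
Section 4 deduces Theorem 1.3. The further results of [B-M] on the form of extreme
measures and on needles in Fr\'echet spaces are neither used nor reproved.


\section{Measures of minimal support}

\noindent
Let $K$ be a compact Hausdorff space. The Radon probability measures on $K$ form a
weakly compact set, on which $\nu\mapsto\int g\,d\nu$ is upper semicontinuous for
every upper semicontinuous $g:K\to[-\infty,\infty)$ (see [Bog], Chapters 7--8). In
particular, the measure of a closed set is an upper semicontinuous function of
$\nu$, and that of an open set is lower semicontinuous. We also use the
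Vitali--Carath\'eodory theorem ([R], Theorem 2.25): if a real function $u$ on $K$
is $\nu$-integrable, then $\int u\,d\nu$ is the supremum of $\int g\,d\nu$ over
all such $g$ with $g\le u$ everywhere.

The following properties are known from [Bor1]. We derive them from the
definition. Write $\nu_H=\nu(\,\cdot\cap H)/\nu(H)$.

\vskip4mm
{\bf Lemma 2.1.} {\it Let $\nu$ be a finite $\alpha$-concave measure on $E$.

$a)$ If $H$ is closed and convex and $\nu(H)>0$, then $\nu_H$ is $\alpha$-concave.

$b)$ If $l$ is a continuous affine function and $\nu\{l>0\}>0$, then
$\nu\{l=0\}=0$.

$c)$ The $\alpha$-concave probability measures on a convex compact set
$K\subset E$ form a weakly compact set.}

\vskip4mm
{\bf Proof.} $a)$ Apply \eqref{def} to $A\cap H$ and $B\cap H$.

$b)$ Otherwise there are compact sets $A\subset\{l=0\}$ and $B\subset\{l>0\}$ of
positive measure, and \eqref{def} gives
$\nu\{0<l\le t\max_B l\}\ge\min\{\nu(A),\nu(B)\}$. But the left-hand side tends
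to $0$ with $t$.

$c)$ Let a net $\nu_i$ of such measures converge to $\sigma$. Take compact sets
$A,B\subset K$ of positive $\sigma$-measure and put $C=(1-t)A+tB$. For a closed
convex neighborhood $U$ of zero, $A_U=(A+U)\cap K$ is a compact neighborhood of
$A$ in $K$, so $\liminf\nu_i(A_U)\ge\sigma(A)$, and similarly for $B$. Since
$(1-t)A_U+tB_U\subset C_U$,
$$
\sigma(C_U)\ \ge\ \limsup\nu_i(C_U)\ \ge\
\big[(1-t)\,\sigma(A)^\alpha+t\,\sigma(B)^\alpha\big]^{1/\alpha}.
$$
Every open set containing $C$ contains some $C_U$, so
$\inf_U\sigma(C_U)=\sigma(C)$.
\qed

\vskip4mm
{\bf Proof of Theorem 1.2.} The measure $\mu$ is Radon, and in a complete space
closed convex hulls of compact sets are compact. Hence $u$ and $v$ have positive
integrals over some convex compact set $K\subset F$. By the
Vitali--Carath\'eodory theorem, there are $\ep>0$ and upper semicontinuous
functions $g\le u-\ep$ and $h\le v-\ep$ on $K$ with non-negative
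$\mu_K$-integrals.

For a closed set $L\subset K$, let $\mathcal S(L)$ consist of all
$\alpha$-concave probability measures $\nu$ such that
$$
\nu(L)=1,\qquad \int g\,d\nu\ge0,\qquad \int h\,d\nu\ge0.
$$
By Lemma 2.1, each $\mathcal S(L)$ is compact and $\mu_K\in\mathcal S(K)$. If
$(L_i)$ is a chain with all $\mathcal S(L_i)$ non-empty, then these nested compact
sets have a common element, whose support lies in $\bigcap_i L_i$. Zorn's lemma
thus gives a minimal $L$ with $\mathcal S(L)\ne\emptyset$. Take
$\nu\in\mathcal S(L)$; its support is $L$ by minimality. The functions $g,h$ are
bounded above and have non-negative integrals, so they are $\nu$-integrable.
Therefore the negative parts of $u,v$ are $\nu$-integrable, and \eqref{loc} holds.
It remains to see that $L$ lies on a line, for then its convex hull is a segment
in $K$.

Suppose that $x_1,x_2,x_3\in L$ are not collinear. By the Hahn--Banach theorem,
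some continuous affine map $T:E\to\R^2$ takes them to the vertices of an
equilateral triangle centered at the origin. For a unit vector $\theta\in\R^2$, put
$$
H_\theta=\{x\in K:\ \langle Tx,\theta\rangle\ge0\}.
$$
The numbers $\langle Tx_j,\theta\rangle$ include a positive and a negative one.
Hence $\nu\{\langle Tx,\theta\rangle>0\}>0$ and $L\not\subset H_\theta$. By Lemma
2.1\,$b)$, the hyperplane $\langle Tx,\theta\rangle=0$ is $\nu$-null. So
$\Phi(\theta)=\int_{H_\theta}g\,d\nu$ is continuous, by dominated convergence, and
$\Phi(\theta)+\Phi(-\theta)=\int g\,d\nu\ge0$.

The odd function $\Phi(\theta)-\Phi(-\theta)$ vanishes at some point $\theta$ of
the circle. Then $g$ has a non-negative integral over both $H_\theta$ and
$H_{-\theta}$. The same is true of $h$ for at least one of these two sets; call it
$H$. Thus $\nu_H\in\mathcal S(L\cap H)$, although $L\cap H\ne L$. This contradicts
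the choice of $L$.
\qed


\section{Dilation on the line}

\noindent
In this section $-\infty<\alpha\le1$, $|\cdot|$ denotes Lebesgue measure, and
$[x,y]$ is the segment between $x$ and $y$ in either order. Put
$\beta=\alpha/(1-\alpha)$, with $\beta=\infty$ for $\alpha=1$. Borell's theorem
[Bor2] in dimension one states that a probability measure on $\R$, other than a
point mass, is $\alpha$-concave if and only if it is concentrated on an open
interval and has there a positive, finite density $f$ which is $\beta$-concave:
$$
f\big((1-t)x+ty\big)\ \ge\ \big[(1-t)f(x)^\beta+tf(y)^\beta\big]^{1/\beta},
\qquad 0<t<1.
$$
In particular, the sets $\{f>s\}$ and $\{f\ge s\}$ are intervals, possibly empty.

\vskip4mm
{\bf Lemma 3.1.} {\it Let $\nu$ be a compactly supported $\alpha$-concave
probability measure on $\R$, and let $0\le\delta<1$. Suppose that $B,C\subset\R$
are disjoint compact sets such that
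\begin{equation}\label{sparse}
|B\cap[x,y]|\ \le\ \delta\,|x-y|\qquad\text{for all }x\in C,\ y\in B.
\end{equation}
If $0<q<\nu(C)$, then $\,1-\nu(B)\ge[\,\delta q^\alpha+1-\delta\,]^{1/\alpha}$.}

\vskip4mm
{\bf Proof.} If $\nu$ is a point mass, then $\nu(B)=0$ and the claim is clear. So
let $\nu$ have a positive $\beta$-concave density $f$ on $(0,d)$, after a
translation, and put $J_s=\{f>s\}$ for $s>0$.

\vskip2mm
{\it Step} 1: The rearranged measure. Define
$$
\tilde f(r)=\sup_{0<x<d-r}\,\min\{f(x),f(x+r)\},\qquad 0<r<d.
$$
Then $\tilde f(r)>s$ exactly when $J_s$ contains two points at distance $r$. Thus
$\{\tilde f>s\}$ is the interval $(0,|J_s|)$, up to an endpoint; that is,
$\tilde f$ is the decreasing rearrangement of $f$. It is $\beta$-concave, because
$\min\{f(x),f(x+r)\}$ is $\beta$-concave in the pair $(x,r)$ and a supremum over
one variable preserves this property. Hence $\tilde f$ is the density of an
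$\alpha$-concave probability measure $\tilde\nu$, and for $0\le r\le d$,
\begin{equation}\label{layers}
\tilde\nu[0,r]=\int_0^\infty\min\{|J_s|,r\}\,ds,\qquad
\tilde\nu[r,d]=\int_0^\infty(|J_s|-r)_+\,ds.
\end{equation}

\vskip2mm
{\it Step} 2: Intervals that meet $C$. Consider the measure
$w(J)=|B\cap J|+\delta\,|C\cap J|$. Since $B$ and $C$ are disjoint, $w(J)\le|J|$.
Moreover,
\begin{equation}\label{meet}
w(J)\le\delta\,|J|\qquad\text{for every bounded interval $J$ that meets $C$.}
\end{equation}
Indeed, \eqref{sparse} extends to all $y\in\R$: replace $y$ by the point of
$B\cap[x,y]$ farthest from $x$, if this set is not empty. Now $J\setminus C$ is a
disjoint union of at most countably many intervals, each with an endpoint in $C$.
Summing over them gives $|B\cap J|\le\delta\,|J\setminus C|$, which is
\eqref{meet}.

\vskip2mm
{\it Step} 3: Integration over the levels. Choose $c>0$ with
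$\nu\{f>c\}\le1-q\le\nu\{f\ge c\}$. As $\nu$ has no atoms, there is an interval
$I$ with
$$
\{f>c\}\subset I\subset\{f\ge c\},\qquad \nu(I)=1-q.
$$
Let $r=|I|$. Note that $I$ meets $C$, because $\nu(C)>q$, and that each $J_s$
either contains $I$ or is contained in it. By \eqref{meet}, in the first case
$w(J_s)\le\delta|J_s|$, and in the second $w(J_s)\le w(I)\le\delta r$. Together
with $w(J_s)\le|J_s|$, this gives in both cases
\begin{equation}\label{level}
w(J_s)\ \le\ \min\{|J_s|,\delta r\}+\delta\,(|J_s|-r)_+.
\end{equation}
Also, $(|J_s|-r)_+=|J_s\setminus I|$, so that $\tilde\nu[r,d]=1-\nu(I)=q$.
Integrating \eqref{level} over $s>0$ and using \eqref{layers}, we find
$$
\nu(B)+\delta\,\nu(C)\ \le\ \tilde\nu[0,\delta r]+\delta q.
$$
Since $\nu(C)>q$, it follows that $1-\nu(B)\ge\tilde\nu[\delta r,d]$. Finally,
$$
[\delta r,d]=\delta\,[r,d]+(1-\delta)\,[0,d],
$$
and the $\alpha$-concavity of $\tilde\nu$ yields
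$\tilde\nu[\delta r,d]\ge[\,\delta q^\alpha+1-\delta\,]^{1/\alpha}$ (for
$\delta=0$ both sides equal $1$).
\qed


\section{Proof of Theorem 1.3}

\noindent
If $\delta=1$ or $\mu(A)=1$, then \eqref{dil} is obvious. Otherwise, fix numbers
$$
0<p<1-\mu(A),\qquad 0<q<\mu^*(A_\delta),
$$
and a compact set $B\subset F\setminus A$ with $\mu(B)>p$.

To deal with the outer measure, note that $\psi(x,y)=m_{[x,y]}(B)$ is upper
semicontinuous on $E\times E$. Indeed, if $\psi(x,y)<c$, then $(1-t)x+ty\notin B$
for all $t$ in a compact subset of $[0,1]$ of measure greater than $1-c$. As $B$ is
closed, this remains true for all pairs near $(x,y)$. Since $B$ is compact, the
projection $E\times B\to E$ is a closed map, so the sets
$$
Z_n=\big\{x\in E:\ \psi(x,y)\ge\delta+1/n\ \text{ for some }y\in B\big\},
\qquad n\ge1,
$$
are closed. The Borel set $A\setminus\bigcup_nZ_n$ contains $A_\delta$. It
therefore has a compact subset $C$ with $\mu(C)>q$. By construction,
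\begin{equation}\label{pair}
B\cap C=\emptyset,\qquad m_{[x,y]}(B)\le\delta\quad\text{for all }x\in C,\ y\in B.
\end{equation}

Apply Theorem 1.2 to $u=1_B-p$ and $v=1_C-q$. We obtain an $\alpha$-concave
probability measure $\nu$ on a segment $\Delta$ with $\nu(B)>p$ and $\nu(C)>q$.
The segment meets both $B$ and $C$, so it is not a point and may be identified
affinely with $[0,1]$. By \eqref{pair}, Lemma 3.1 applies to $B\cap\Delta$ and
$C\cap\Delta$, and gives
$$
1-p\ >\ 1-\nu(B)\ \ge\ \big[\,\delta q^\alpha+1-\delta\,\big]^{1/\alpha}.
$$
Letting $p\uparrow1-\mu(A)$ and $q\uparrow\mu^*(A_\delta)$ proves \eqref{dil}.
\qed

\vskip4mm
{\bf Remark.} Theorem 1.3 remains true when $E$ is not complete. Choose $B$ and
$C$ in $E$ as above, and regard $\mu$ as a Radon measure on the completion of $E$.
There it is still $\alpha$-concave, by inner approximation with compact subsets of
$E$. The sets $B$ and $C$ stay compact and \eqref{pair} is unchanged, so the last
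paragraph of the proof can be carried out in the completion.


\end{document}
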